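# Reverse Water-Filling in the Density-Weighted Nyström Method: Dimension-Free Bounds for k-Means on Gaussian Data

Claude

*Autonomous unpublished manuscript*

The density-weighted Nyström method uses $k$-means centers as landmarks and cluster masses as weights. Its error has been bounded through the $k$-means distortion, which hardly decreases in high dimension. We show that for $k$-means applied to a gaussian distribution, the error is governed by a smaller quantity: Shannon's reverse water-filling level $\theta$ at rate $\log m$, where $m$ is the number of landmarks. For every covariance $\Sigma$, every $m\ge2$, and every centroidal solution that no single relocation improves (in particular, every optimal one), the weighted covariance $B$ of the landmarks commutes with $\Sigma$ and satisfies
$$(\Sigma-C\theta I)_+\preceq B\preceq(\Sigma-c\theta I)_+$$
with absolute constants $c,C>0$. No cluster has mass above $C/m$, and one more landmark lowers the optimal distortion by an amount of order exactly $\theta/m$. This determines the error of the method for the linear kernel. For the gaussian kernel, with squared bandwidth $\sigma^2$ at least a constant multiple of the total variance, well-separated leading eigenfunctions have error $O(\theta/\sigma^2)$. So do their eigenvalues, after multiplication by one known scalar.

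## 1 Introduction

Kernel principal component analysis and related spectral techniques rest on the integral equation
$$\int k(x,y)\phi(y)\,p(y)\,dy=\alpha\,\phi(x),\tag{1.1}$$
where $k$ is a positive semidefinite kernel and $p$ is the data density. The Nyström method replaces the integral by an average over $m$ landmark points (Williams & Seeger, 2001). Zhang and Kwok (2009) placed the landmarks at $k$-means centers and weighted each by the mass of its cluster. They justified this choice by an error bound in terms of the quantization distortion. The analysis of Zhang, Tsang, and Kwok (2008) also goes through the distortion, as do the standard bounds for quantization-based cubature (see Lemaire, Montes, & Pagès, 2019).

Such bounds say little in high dimension. Zhang and Kwok reproduced a three-dimensional embedding of 784-dimensional images from six landmarks, although six centers give a very coarse quantization of those data. This raises the question of what actually determines the accuracy of the method.

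We answer it for the gaussian density $N(0,\Sigma)$ on $\mathbb R^d$, whose one-dimensional case was their motivating example. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$. The *water level* $\theta=\theta_m$ is defined by
$$R(\theta)=\log m,\qquad R(t)=\frac12\sum_{j=1}^d\log_+\frac{\lambda_j}{t}.\tag{1.2}$$
In rate-distortion theory, an ideal code for a long block of independent copies of the source leaves error $\min(\lambda_j,\theta)$ in the $j$th principal direction (Cover & Thomas, 2006). The $k$-means problem concerns a single copy, and its objective constrains only the sum of these errors. We prove that it nevertheless obeys the same rule in each direction separately, up to absolute constants, for every spectrum and every $m\ge2$.

To see the difference this makes, let $r$ eigenvalues lie in $[1/d,1]$ and let the others equal $1/d$. By Shannon's lower bound, the distortion is at least $e^{-2}$ for all $m\le e^d$. In contrast, $\theta\le\max(m^{-2/r},1/d)$. Our error bounds therefore decrease as if the data had dimension $r$, until they reach the noise variance of a single coordinate.

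The closest earlier results come from quantization theory. Tarpey, Li, and Flury (1995) and Luschgy and Pagès (2002) showed that optimal gaussian centers span a leading principal subspace. Luschgy and Pagès (2004) found the sharp asymptotics of the total distortion for regularly varying spectra. Graf, Luschgy, and Pagès (2012) estimated individual cluster masses and distortions as $m\to\infty$, with constants depending on the dimension and the distribution. Boedihardjo, Strohmer, and Vershynin (2024) and Jain, Sah, and Sawhney (2023) bounded the covariance lost under specially constructed partitions. These results do not give dimension-free, direction-by-direction bounds for $k$-means.

Section 2 fixes the setting, and section 3 states the main result. Sections 4 and 5 apply it to the linear and gaussian kernels. Section 6 discusses related methods and the scope of the assumptions, and section 7 concludes. All proofs are in the appendixes.

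## 2 The Density-Weighted Nyström Method

Throughout, $X\sim N(0,\Sigma)$ has density $p$, and $m\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

Let $Z=\{z_1,\dots,z_m\}$ be distinct points, with Voronoi cells $V_i$, weights $w_i=P(X\in V_i)$, and distortion
$$D=E\min_i|X-z_i|^2.$$
The density-weighted Nyström method diagonalizes the $m\times m$ matrix
$$\widetilde W_{il}=k(z_i,z_l)\,w_l,\tag{2.1}$$
and extends an eigenvector $f$ to the function
$$\tilde\phi(x)\propto\sum_l w_l\,k(x,z_l)f_l.\tag{2.2}$$

We call $Z$ *centroidal* if $z_i=E[X\mid X\in V_i]$ for every $i$. These are the fixed points of Lloyd's iteration. A centroidal set is *stable* if replacing one of its points by any point of $\mathbb R^d$ does not lower $D$. This is the single-swap condition used in local search (Kanungo et al., 2004). Global minimizers exist, have $m$ distinct points, and are centroidal (Graf & Luschgy, 2000), so they are stable. We denote their distortion by $D_m^*$.

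For a centroidal set, put
$$B=\sum_iw_iz_iz_i^\top,\qquad \Omega_i=\operatorname{Cov}(X\mid X\in V_i),\qquad \Omega=\sum_iw_i\Omega_i=\Sigma-B.$$
Then $D=\sum_iw_i\operatorname{tr}\Omega_i$. Replacing the trace by the operator norm gives the *spectral distortion*
$$S=\sum_iw_i\|\Omega_i\|.\tag{2.3}$$

## 3 Reverse Water-Filling for the Landmark Points

**3.1 Principal Directions.** The span of a centroidal set is invariant under $\Sigma$ (Tarpey et al., 1995). With density weights, more is true.

**Proposition 1.** *For every centroidal set of a gaussian distribution, $B$ and $\Sigma$ commute. Hence they have a common orthonormal eigenbasis.*

The proof, in appendix A, is an integration by parts.

**3.2 Variances and Weights.** The next proposition is the main result. Here $A_+$ denotes the positive part of a symmetric matrix $A$.

**Proposition 2.** *There are absolute constants $c,C>0$ with the following property. For every $d\ge1$, every positive definite $\Sigma$, every $m\ge2$, and every stable set of $m$ points for $N(0,\Sigma)$,*
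$$(\Sigma-C\theta I)_+\preceq B\preceq(\Sigma-c\theta I)_+,\tag{3.1}$$
$$w_i\le\frac Cm\quad\text{and}\quad w_i\|\Omega_i\|\le\frac{C\theta}{m}\quad\text{for every }i,\tag{3.2}$$
$$c\theta\le S\le C\theta.\tag{3.3}$$
*Moreover, the optimal distortions satisfy*
$$\frac{c\,\theta_m}{m}\le D_m^*-D_{m+1}^*\le\frac{C\theta_m}{m}.\tag{3.4}$$

The distortion $D$ can exceed $\theta$ by an arbitrarily large factor. Knowing $D$ to within a small relative error therefore does not bound the error in one direction by $C\theta$.

The proof, in appendix B, works instead with the cost of deleting one landmark. The central step shows that some landmark can be deleted at cost $O(\theta/m)$. If none could, the points of a light cell would prefer their own center by a wide margin. We turn that margin into a slowly varying function supported on the cell. A logarithmic Sobolev inequality then forces the cell to be heavy, which is a contradiction. A maximum principle on the Voronoi graph controls all the low-variance coordinates together, and this keeps the dimension out of the constants.

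## 4 Application to the Linear Kernel

For $k(x,y)=\langle x,y\rangle$, equation 1.1 has eigenvalues $\lambda_j$ and eigenfunctions $\langle x,e_j\rangle$, where $e_j$ are the principal directions. The matrix 2.1 has the same nonzero eigenvalues as $B$. For such an eigenvalue, the extension 2.2 is $\langle x,u\rangle$, where $u=\sum_lw_lf_lz_l$ is an eigenvector of $B$.

Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the computed eigenvalues, padded with zeros. For stable landmarks, equation 3.1 gives
$$(\lambda_j-C\theta)_+\le\tilde\lambda_j\le(\lambda_j-c\theta)_+,\qquad j=1,\dots,d.\tag{4.1}$$
Every eigenvalue is thus underestimated by an amount of order exactly $\min(\lambda_j,\theta)$.

Now suppose that $\lambda_j$ is farther than $C\theta$ from zero and from the other eigenvalues. Then $\tilde\lambda_j$ is simple, and by proposition 1 the $j$th computed eigenfunction is *exact*. This holds however large the distortion is.

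## 5 Application to the Gaussian Kernel

Let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$. Replacing two independent points by their centers removes $2D$ from their expected squared distance. This suggests that the computed eigenvalues are too large by a factor $e^{D/\sigma^2}$. El Karoui (2010) found a similar scalar effect when independent high-dimensional noise is added to a signal. Here the quantization error is a function of the data and is not independent of the center. Algorithm 1 adds the correction to the method of Zhang and Kwok.

**Algorithm 1: Rescaled Density-Weighted Nyström Method**

1. Compute the centers $z_i$, the weights $w_i$, and the distortion $D$.
2. Diagonalize the matrix $\widetilde W$ of equation 2.1.
3. Extend its eigenvectors by equation 2.2, obtaining $\tilde\phi_1,\dots,\tilde\phi_m$.
4. Multiply its eigenvalues by $e^{-D/\sigma^2}$, obtaining $\tilde\alpha_1\ge\dots\ge\tilde\alpha_m$.

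Let $(\alpha_j,\phi_j)$ be the eigenpairs of equation 1.1 in decreasing order. Put $g_j=\inf_{l\ne j}|\alpha_l-\alpha_j|$, and set $\tilde\alpha_j=0$ for $j>m$.

**Proposition 3.** *Let $Z$ be any centroidal set for $N(0,\Sigma)$, and let*
$$\varepsilon=C\Big(1+\frac{\operatorname{tr}\Sigma}{\sigma^2}\Big)^2\frac{S}{\sigma^2}$$
*with a sufficiently large absolute constant $C$. Then*
$$\Big(\sum_{j\ge1}(\alpha_j^2-\tilde\alpha_j^2)^2\Big)^{1/2}\le2\varepsilon,\qquad\text{and hence}\qquad|\alpha_j-\tilde\alpha_j|\le\frac{2\varepsilon}{\alpha_j}.\tag{5.1}$$
*If $j\le m$ and $g_j>0$, the angle in $L^2(p)$ satisfies*
$$\sin\angle(\tilde\phi_j,\phi_j)\le\frac{8\varepsilon}{\alpha_jg_j}.\tag{5.2}$$
*If $Z$ is stable, $S$ may be replaced by $\theta$ in the definition of $\varepsilon$.*

The proof is in appendix C. Step 4 does not change the eigenfunctions, so equation 5.2 is a guarantee for the original method. In the example of section 1, with $r$ and $\sigma$ fixed, it gives error $O(m^{-2/r}+1/d)$ for well-separated leading eigenfunctions. For $m\le e^d$, the unscaled eigenvalues in that example exceed the corrected ones by a factor bounded away from one.

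## 6 Discussion

**6.1 Relationship with High-Resolution Quantization.** Gersho (1979) predicted that the cells of an optimal quantizer contribute equally to the distortion as $m\to\infty$. Zamir and Feder (1996) showed that optimal lattice quantizers have isotropic error. Equation 3.2 is a one-sided, spectral counterpart of the first statement. Equation 3.1 is a counterpart of the second, up to constants, that includes the unresolved directions. Neither requires high resolution or a lattice.

Shannon's distortion-rate function has slope $-2\theta$ as a function of $\log m$. Equation 3.4 says that $D_m^*$ follows this slope, up to constants, at every single step.

**6.2 Random Sampling.** With $m$ independent landmarks and equal weights, $B$ is a sample covariance matrix, and $E\|B-\Sigma\|\le\sqrt{2/m}\operatorname{tr}\Sigma$. Stable landmarks have error of order $\theta_m$, which can be much smaller when a few directions dominate. However, equation 1.2 gives
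$$\theta_m\ge e^{-2}\lambda_{\lceil\log m\rceil}\qquad\text{for }\log m\le d.$$
Take $\lambda_j=j^{-b}$ with $b>1$, and let $d$ be large. To compute even the top linear-kernel eigenvalue to accuracy $\eta$, stable $k$-means needs at least $\exp(c_b\eta^{-1/b})$ landmarks. Random sampling needs $O(\eta^{-2})$.

**6.3 Complexity and Scope.** The rescaling has negligible cost, since $D$ is the objective that $k$-means already computes.

Our results concern the gaussian population distribution. For fixed $m$ and $\Sigma$, they describe the large-sample limit of optimal empirical centers (Pollard, 1981), but we give no finite-sample rate. Proposition 2 requires stability, which a fixed number of Lloyd iterations does not guarantee. For the gaussian kernel, we prove upper bounds only. No attempt was made to optimize the constants.

## 7 Conclusion

On gaussian data, stable $k$-means solutions perform reverse water-filling up to absolute constants, in every dimension and for every number of centers. The water level gives the exact order of the error of the density-weighted Nyström method for the linear kernel. After a scalar correction of the eigenvalues, it also bounds the error for the gaussian kernel.

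It remains open whether the two constants in equation 3.1 can be brought close to one for the leading directions when the effective dimension is large. Extensions to gaussian mixtures and to the normalized cut would also be of interest.

## Appendix A: Proof of Proposition 1

For $i\ne l$, let $\beta_{il}$ be the measure on $V_i\cap V_l$ with density $p(x)/|z_i-z_l|$ with respect to $(d-1)$-dimensional surface measure. These measures appear in Pollard's (1982) formula for the Hessian of the distortion. Let $a_{il}=a_{li}$ be the total mass of $\beta_{il}$, and put $\beta_i=\sum_{l\ne i}\beta_{il}$ and $a_i=\sum_{l\ne i}a_{il}$.

We have $xp(x)=-\Sigma\nabla p(x)$. The outward normal of $V_i$ on $V_i\cap V_l$ is $(z_l-z_i)/|z_l-z_i|$. The centroid condition and the divergence theorem give
$$w_iz_i=\Sigma\sum_{l\ne i}a_{il}(z_i-z_l).\tag{A.1}$$
Multiplying by $z_i^\top$ and summing over $i$, we obtain
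$$B=\Sigma L,\qquad L=\sum_{i<l}a_{il}(z_i-z_l)(z_i-z_l)^\top.\tag{A.2}$$
Since $B$, $\Sigma$, and $L$ are symmetric, $\Sigma L=L\Sigma$. Hence $B$ commutes with $\Sigma$. ∎

## Appendix B: Proof of Proposition 2

We use coordinates in which $\Sigma$ and $B$ are both diagonal, and write $|x|_*^2=\sum_jx_j^2/\lambda_j$. By equation A.2,
$$L_{jj}=B_{jj}/\lambda_j\le1.\tag{B.1}$$
The following standard facts are needed.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** The law $N(0,\Sigma)$ conditioned on a convex set has covariance at most $\Sigma$ (Brascamp & Lieb, 1976). Thus $\Omega_i\preceq\Sigma$.
- **(F3)** A centered log-concave real variable $\eta$ of variance one satisfies $E|\eta|\ge c$, $E\eta^4\le C$, and $Ee^{\pm2\kappa\eta}\le2$ for an absolute $\kappa>0$ (Borell, 1974).
- **(F4)** A positive variable $M$ with log-concave survival function satisfies $EM^2\le2(EM)^2$ (Barlow, Marshall, & Proschan, 1963).
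- **(F5)** Write $\operatorname{Ent}(F)=EF\log F-EF\log EF$. Under $N(0,\lambda)$, we have $\operatorname{Ent}(g^2)\le2\lambda E(g')^2$ (Gross, 1975). Equivalently, if $\int\psi^2dx=1$, then for every $\tau>0$,
$$\int\psi^2\log\psi^2\,dx\le2\tau\int(\psi')^2dx-1-\tfrac12\log(2\pi\tau).$$
Under a product measure, the entropy is at most the sum of the expected one-coordinate entropies (Ledoux, 2001).

Put $\ell_z(x)=\langle x,z\rangle-|z|^2/2$, so that the nearest landmark maximizes $\ell_z(x)$. Define the *margin* of cell $i$ and its integral by
$$M_i=\ell_{z_i}-\max_{l\ne i}\ell_{z_l},\qquad\Delta_i=E\,M_i(X)_+,\qquad\Delta=\min_i\Delta_i.$$
The function $M_i$ is concave and piecewise affine, and $V_i=\{M_i\ge0\}$. By F1, its survival function given $X\in V_i$ is log-concave. Deleting $z_i$ increases the distortion by $2\Delta_i$. The centroid condition gives
$$\Delta_i\le E[\ell_{z_i}-\ell_{z_l};V_i]=\tfrac12w_i|z_i-z_l|^2\qquad(l\ne i).\tag{B.2}$$
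The supremum of the decrease in distortion from inserting one point is $2\gamma$, where
$$\gamma=\sup_zE\big(\ell_z(X)-\max_i\ell_{z_i}(X)\big)_+.$$
Comparing insertion with deletion is also the starting point of Graf et al. (2012) in fixed dimension.

**Lemma 1.** *For a stable set and every $i$,*
$$\tfrac12|z_i|_*^2+R(e\|\Omega_i\|)\le\log(1/w_i),\tag{B.3}$$
$$c\,w_i\|\Omega_i\|\le\gamma\le\Delta,\tag{B.4}$$
$$\gamma\ge c\,\theta\max_lw_l.\tag{B.5}$$

*Proof.* The law of $X$ given $X\in V_i$ has relative entropy $\log(1/w_i)$ with respect to $N(0,\Sigma)$. Its differential entropy is at most $\frac12\sum_j\log(2\pi ev_j)$, where $v_j=(\Omega_i)_{jj}$. Therefore
$$2\log\frac1{w_i}\ge|z_i|_*^2+\sum_j\Big(\frac{v_j}{\lambda_j}-1+\log\frac{\lambda_j}{v_j}\Big).$$
Each summand is nonnegative and at least $\log(\lambda_j/(e\|\Omega_i\|))$. This proves B.3.

Inserting a point into $Z\setminus\{z_i\}$ gains at least as much as inserting it into $Z$. Stability thus gives $\gamma\le\Delta_i$.

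Let $u$ be a top unit eigenvector of $\Omega_i$, and put $\eta=\langle X-z_i,u\rangle$. Choose the sign of $u$ so that $P(\eta>0\mid V_i)\le1/2$, and let $b=E[|\eta|\mid V_i]$. Inserting $z_i+bu$ shows that
$$\gamma\ge w_iE\big[(b\eta-b^2/2)1_{\eta>0}\mid V_i\big]\ge w_ib^2/4.$$
By F3, $b^2\ge c\|\Omega_i\|$, which proves B.4.

The heaviest cell has $w_i\ge1/m$, so B.3 gives $e\|\Omega_i\|\ge\theta$ for that cell. Now B.5 follows from B.4. ∎

**Lemma 2.** *If $g$ is the exponential of an affine function, then*
$$\int g\,d\beta_i\le\frac{(E[g;V_i])^2}{E[gM_i;V_i]}.$$
*In particular, $a_i\le w_i^2/\Delta_i$.*

*Proof.* By F1, the function $H(t)=E[g;M_i>t]$ is log-concave. Near almost every point of the facet $V_i\cap V_l$, the set $\{0<M_i\le t\}$ is, for small $t$, a layer of thickness $t/|z_i-z_l|$. Fatou's lemma gives
$$\liminf_{t\downarrow0}\frac{H(0)-H(t)}t\ge G:=\int g\,d\beta_i.$$
Concavity of $\log H$ then implies $H(t)\le H(0)e^{-tG/H(0)}$ for $t\ge0$. Integrating over $t$ gives $E[gM_i;V_i]\le H(0)^2/G$. ∎

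**Lemma 3.** *Let $h>0$ and $f=\min((M_i)_+,h)$. For every coordinate $j$,*
$$E(\partial_jf)^2\le2h\sum_{l\ne i}a_{il}(z_{ij}-z_{lj})^2+h^2E[X_j^2/\lambda_j^2;V_i].$$

*Proof.* Restrict $M=M_i$ and $p$ to a line parallel to the $j$th axis. Let $(x_0,x_1)$ be the interval on which $M>0$, and put $\chi=(h-M)_+$ there. Integration by parts gives
$$\int_{x_0}^{x_1}(M')^2\,1_{M<h}\,p\,dx=-\big[\chi M'p\big]_{x_0}^{x_1}+\int\chi p\,dM'+\int\chi M'p'\,dx.$$
The middle term is nonpositive because $M$ is concave. A finite endpoint contributes $h|M'|p$, and an infinite one contributes zero.

Now integrate over all such lines. On $V_i\cap V_l$, we have $|M'|=|z_{ij}-z_{lj}|$, and projection along the axis has Jacobian $|z_{ij}-z_{lj}|/|z_i-z_l|$. The endpoint terms therefore sum to $h\sum_la_{il}(z_{ij}-z_{lj})^2$. Since $p'=-x_jp/\lambda_j$, the last term contributes at most
$$hE\big[|\partial_jf|\,|X_j|/\lambda_j\big]\le\tfrac12E(\partial_jf)^2+\tfrac12h^2E[X_j^2/\lambda_j^2;V_i].$$
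Rearranging proves the lemma. ∎

**Lemma 4.** *Let $\tau>0$ and $q=\#\{j:\lambda_j>\tau\}$. If a nonzero bounded Lipschitz function $f$ vanishes outside a set of probability $w$, then*
$$\log\frac1w\le R(\tau)+\frac1{Ef^2}\,E\Big[\sum_{j\le q}\Big(4\tau(\partial_jf)^2+\frac{2X_j^2f^2}{\lambda_j}\Big)+2\sum_{j>q}\lambda_j(\partial_jf)^2\Big].$$

*Proof.* Let $\lambda>\tau$, let $p_\lambda$ be the density of $N(0,\lambda)$, and suppose that $Eg^2=1$ under this law. For $\psi=g\sqrt{p_\lambda}$,
$$\int(\psi')^2dx\le2E(g')^2+\frac{E\,x^2g^2}{2\lambda^2},$$
$$\operatorname{Ent}(g^2)=\int\psi^2\log\psi^2\,dx+\tfrac12\log(2\pi\lambda)+\frac{E\,x^2g^2}{2\lambda}.$$
The second form of F5 and homogeneity give, without the normalization,
$$\operatorname{Ent}(g^2)\le\tfrac12\log(\lambda/\tau)\,Eg^2+4\tau E(g')^2+2E\,x^2g^2/\lambda.$$
Use this inequality for coordinates $j\le q$ and the first form of F5 for $j>q$, and sum. The lemma follows because Jensen's inequality gives $\operatorname{Ent}(f^2)\ge Ef^2\log(1/w)$. ∎

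The next lemma is the central estimate.

**Lemma 5.** *Every stable set satisfies $\Delta\le C\theta/m$.*

*Proof.* We use a small absolute constant $\delta\le1/32$ and a large absolute constant $\Lambda$, chosen after $\delta$. Put
$$s=m\Delta,\qquad\tau=\delta s,\qquad q=\#\{j:\lambda_j>\tau\},\qquad\Gamma=\log m-R(\tau).$$
It suffices to prove
$$\Gamma<\Lambda(q+1).\tag{B.6}$$
To see this, suppose first that $q\ge1$. If $\tau>\theta$, then $\Gamma=R(\theta)-R(\tau)\ge\frac q2\log(\tau/\theta)$. So B.6 gives $\tau\le e^{4\Lambda}\theta$, as required.

If $q=0$, then B.6 gives $m<e^\Lambda$. Apply B.2 to the lightest cell $i$ and use $w_lz_lz_l^\top\preceq\Sigma$. This yields
$$\Delta\le w_i|z_i|^2+w_l|z_l|^2\le2\lambda_1\le2m^2\theta,$$
which again suffices.

Assume from now on, for a contradiction, that $\Gamma\ge\Lambda(q+1)$. In particular, $m\ge e^\Lambda$. Write $x=(x',x'')$, where $x'$ consists of the first $q$ coordinates. Call a cell *light* if $w_i\le8/m$ and *heavy* otherwise.

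*Step 1: the low-variance coordinates of all centers are bounded.* For a heavy cell, B.4 gives $e\|\Omega_i\|\le Cs$. By B.3,
$$|z_i''|_*^2\le2\log m-2R(Cs)\le2\Gamma+q\log(C/\delta)\le3\Gamma,$$
provided that $\Lambda$ is large.

For a light cell, lemma 2 gives $a_i/w_i\le8/s$. Since $\lambda_j\le\tau$ for $j>q$, equation A.1 yields
$$|z_i''|_*\le\tau\cdot\frac8s\cdot2\max_l|z_l''|_*\le\frac12\max_l|z_l''|_*.$$
A nonzero maximum is therefore attained at a heavy cell. Consequently,
$$|z_i''-z_l''|_*^2\le12\Gamma\qquad\text{for all }i,l.\tag{B.7}$$

*Step 2: few centers lie far out.* Let $t_i=|z_i'|_*^2$. By Jensen's inequality,
$$\sum_iw_ie^{t_i/4}\le Ee^{|X'|_*^2/4}=2^{q/2}.$$
Hence all but at most $m/8$ indices satisfy
$$w_ie^{t_i/4}\le8\cdot2^{q/2}/m.\tag{B.8}$$
Call $i$ *far* if it satisfies B.8 and $t_i\ge\delta\Gamma$. We claim that at most $m/8$ indices are far. If $q=0$ there are none, so let $q\ge1$.

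For a far index $i$ and any $l\ne i$, equations B.2, B.7, and B.8 give
$$|z_i'-z_l'|^2\ge\frac{2\Delta}{w_i}-12\tau\Gamma\ge\frac s4\,2^{-q/2}e^{t_i/4}-12st_i\ge4\tau q\,e^{t_i/8}.\tag{B.9}$$
The last inequality holds because $t_i\ge\delta\Lambda(q+1)$ and $\delta\Lambda$ is large.

Discard one far index $l$ with the smallest $t_l$. Every remaining far index has $|z_i'-z_l'|^2\le4\lambda_1t_i$, and hence
$$\tau e^{t_i/8}\le\lambda_1t_i.\tag{B.10}$$
Around each remaining $z_i'$, place a box in $\mathbb R^q$ with half-side $\sqrt\tau\,e^{t_i/16}$ in the first coordinate and $\sqrt\tau$ in the others. By B.9, these boxes have disjoint interiors.

By B.10, every point $x$ of the $i$th box satisfies $|x-z_i'|_*^2\le t_i+q$, and so $|x|_*^2\le4t_i+2q$. The integral of $e^{-|x|_*^2/64}$ over each box is therefore at least $(4\tau)^{q/2}e^{-q/32}$. Its integral over $\mathbb R^q$ is $(64\pi)^{q/2}\prod_{j\le q}\lambda_j^{1/2}$. The number of far indices is thus at most
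$$1+8^qe^{R(\tau)}=1+8^qe^{-\Gamma}m\le m/8.$$

*Step 3: choice of a cell.* Put $A_i=\sum_{l\ne i}a_{il}|z_i'-z_l'|^2$. By B.1,
$$\sum_iA_i=2\sum_{j\le q}L_{jj}\le2q.$$
So at most $m/8$ indices have $A_i>16q/m$. At most $m/8$ are heavy, at most $m/8$ violate B.8, and at most $m/8$ are far. Some index $i$ therefore satisfies
$$w_i\le8/m,\qquad t_i<\delta\Gamma,\qquad A_i\le16q/m.\tag{B.11}$$

*Step 4: this cell cannot be light.* Take $h=\Delta/w_i\ge s/8$ and $f=\min((M_i)_+,h)$. The conditional mean of $M_i$ on $V_i$ is at least $h$. By F4 and the Paley–Zygmund inequality, $P(M_i\ge h/2\mid V_i)\ge1/8$. Hence
$$Ef^2\ge w_ih^2/32.$$
We now bound the three terms of lemma 4. By F2, $E[|X'|_*^2;V_i]\le w_i(t_i+q)$, so
$$E\,f^2|X'|_*^2\le w_ih^2(t_i+q).$$
Lemma 3, equation B.11, and the identity $w_ih=\Delta$ give
$$\tau\sum_{j\le q}E(\partial_jf)^2\le2\tau hA_i+w_ih^2(t_i+q)\le w_ih^2(32\delta q+t_i+q).$$
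Almost everywhere, $\nabla f$ is zero or one of the vectors $z_i-z_l$, and it vanishes outside $V_i$. By B.7,
$$\sum_{j>q}\lambda_jE(\partial_jf)^2\le12w_i\tau^2\Gamma\le768\,w_ih^2\delta^2\Gamma.$$
Lemma 4 now yields
$$\log(1/w_i)\le R(\tau)+C_0(\delta\Gamma+q),$$
where $C_0$ does not depend on $\delta$ or $\Lambda$.

Choose $\delta\le1/(4C_0)$. Then choose $\Lambda\ge\max(4C_0,5)$ large enough for steps 1 and 2. We obtain
$$\log(1/w_i)\le R(\tau)+\Gamma/2=\log m-\Gamma/2.$$
Hence $w_i>8/m$, contradicting B.11. This proves B.6. ∎

**Completion of the proof of proposition 2.** Lemmas 1 and 5 give
$$c\,\theta\max_lw_l\le\gamma\le\Delta\le C\theta/m,\qquad w_i\|\Omega_i\|\le C\Delta.$$
These inequalities prove equation 3.2. Summing over $i$ gives $\|\Omega\|\le S\le C\theta$. Since $B_{jj}=\lambda_j-\Omega_{jj}\ge0$, the lower bound in equation 3.1 follows.

For the upper bound, fix $j$ with $B_{jj}>0$; the other coordinates need no argument. Take $i$ that maximizes $|z_{ij}|$. Equation A.1, lemma 2, and B.5 give
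$$1\le\frac{2\lambda_ja_i}{w_i}\le\frac{2\lambda_jw_i}{\Delta_i}\le\frac{C\lambda_j}\theta.\tag{B.12}$$

Next let $i$ be arbitrary. Put $\eta=(x_j-z_{ij})/\sqrt{(\Omega_i)_{jj}}$ and $g=e^{\pm\kappa\eta}$, and let $E_i$ denote expectation given $X\in V_i$. By F3, F4, and the Cauchy–Schwarz inequality,
$$(E_ig)^2\le2,\qquad E_i[M_i/g]\le2E_iM_i,\qquad E_i[gM_i]\ge\frac{(E_iM_i)^2}{E_i[M_i/g]}\ge\tfrac12E_iM_i.$$
Lemma 2 and B.5 therefore give $\int g\,d\beta_i\le4w_i^2/\Delta_i\le Cw_i/\theta$. Since $\kappa^2\eta^2\le e^{\kappa\eta}+e^{-\kappa\eta}$,
$$\int(x_j-z_{ij})^2\,d\beta_i\le Cw_i(\Omega_i)_{jj}/\theta.$$
On each facet, $(z_{ij}-z_{lj})^2\le2(x_j-z_{ij})^2+2(x_j-z_{lj})^2$. Summing over the facets gives
$$1-\frac{\Omega_{jj}}{\lambda_j}=L_{jj}\le\frac{C\,\Omega_{jj}}\theta.$$
Together with B.12, this shows that $\Omega_{jj}\ge c\theta$, and equation 3.1 follows. Because $m\ge2$, some $B_{jj}$ is positive. Hence $S\ge\|\Omega\|\ge c\theta$, which completes equation 3.3.

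Finally, insert a point into an optimal set of size $m$. By B.5,
$$D_m^*-D_{m+1}^*\ge2\gamma\ge c\theta_m/m.$$
Delete the cheapest point from an optimal set of size $m+1$. By lemma 5,
$$D_m^*-D_{m+1}^*\le C\theta_{m+1}/(m+1)\le C\theta_m/m.$$
This proves equation 3.4. ∎

## Appendix C: Proof of Proposition 3

By rescaling the data, we may take $\sigma=1$. Let $Q$ be the landmark nearest to $X$, and put
$$\xi=X-Q,\qquad\zeta=|\xi|^2-D,\qquad\rho=1+\operatorname{tr}\Sigma.$$
Let $\bar X$ be an independent copy of $X$. We use the gaussian covariance identity
$$\operatorname{Cov}(F(X),G(X))=\int_0^1E\big\langle\Sigma\nabla F(X),\nabla G(tX+\sqrt{1-t^2}\,\bar X)\big\rangle\,dt,\tag{C.1}$$
valid for locally Lipschitz functions with square-integrable gradients (Bobkov, Götze, & Houdré, 2001).

**Lemma 6.** *For a centroidal set and every $y\in\mathbb R^d$,*
$$\Big|Ee^{-|X-y|^2}-e^{-D}\sum_iw_ie^{-|z_i-y|^2}\Big|\le C\rho^2S.$$

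*Proof.* The squared distance to $Z$ has gradient $2\xi$ almost everywhere. Equation C.1 and the Cauchy–Schwarz inequality give
$$E\zeta^2\le4\operatorname{tr}(\Sigma\Omega)\le4\rho S.\tag{C.2}$$
For $t\in[0,1]$, define
$$Y_t=tQ+\sqrt{1-t^2}\,\bar X-y,\qquad F_t=e^{-|Y_t+t\xi|^2},\qquad G_t=e^{-|Y_t|^2-t^2D}.$$
Put $\omega_t=\max(F_t,G_t)\le1$ and
$$U_t=\log(G_t/F_t)=2t\langle Y_t,\xi\rangle+t^2\zeta.$$
By Taylor's theorem,
$$|G_t-F_t|\le\omega_t|U_t|,\qquad|G_t-F_t-F_tU_t|\le\omega_tU_t^2/2.\tag{C.3}$$

Write $Y_t=ru$ with $r\ge0$ and $u$ a unit vector determined by $Y_t$, and let $\eta=\langle u,\xi\rangle$. We have $G_t\le e^{-r^2}$, $F_t\le e^{-(r+t\eta)^2}$, and $r^2\le2(r+t\eta)^2+2\eta^2$. Hence
$$\omega_tr^2\le1+2\eta^2.$$
Given $Q=z_i$ and $\bar X$, the vector $\xi$ is centered and log-concave, with covariance $\Omega_i\preceq\Sigma$. By F3, for any fixed matrix $N$,
$$E\,\omega_t\langle NY_t,\xi\rangle^2\le E(1+2\eta^2)\langle Nu,\xi\rangle^2\le C\rho\|N\|^2S.\tag{C.4}$$
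Equations C.2 and C.4 give $E\omega_tU_t^2\le C\rho S$.

The centroid condition gives $E\,G_t\langle NY_t,\xi\rangle=0$. Therefore, by C.3, C.4, and the Cauchy–Schwarz inequality,
$$\big|E\,F_t\langle NY_t,\xi\rangle\big|\le E\,\omega_t|U_t|\,|\langle NY_t,\xi\rangle|\le C\rho\|N\|S.\tag{C.5}$$

The quantity to be bounded is $|E(G_1-F_1)|$. By C.3 and C.5 with $N=I$, it is at most $|EF_1\zeta|+C\rho S$. Apply C.1 to the functions $|\xi|^2$ and $e^{-|X-y|^2}$. This gives
$$EF_1\zeta=-4\int_0^1E\,F_t\big(\langle\Sigma Y_t,\xi\rangle+t\langle\Sigma\xi,\xi\rangle\big)\,dt.$$
By C.5 with $N=\Sigma$, the first term is at most $C\rho\lambda_1S$ in absolute value. The second is at most $4\operatorname{tr}(\Sigma\Omega)\le4\rho S$. Since $\lambda_1\le\rho$, the lemma follows. ∎

**Completion of the proof of proposition 3.** Let $T$ be the integral operator of equation 1.1, and let $\nu=\sum_iw_i\delta_{z_i}$. Define $A$ on $L^2(\nu)$ and $J:L^2(\nu)\to L^2(p)$ by
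$$A=e^{-D}\widetilde W,\qquad(Jf)(x)=e^{-D/2}\sum_lw_lk(x,z_l)f_l.$$
The operator $A$ is self-adjoint and positive definite, with eigenvalues $\tilde\alpha_j$. Consider the kernel
$$K_0(x,y)=E\,k(x,X)k(X,y)-e^{-D}\sum_iw_ik(x,z_i)k(z_i,y).$$
Since
$$k(x,u)k(u,y)=e^{-|x-y|^2/4}\,e^{-|u-(x+y)/2|^2},$$
lemma 6 gives $|K_0|\le\varepsilon$ everywhere.

The operators
$$T^2-JJ^*,\qquad J^*J-A^2,\qquad TJ-JA$$
have kernels $K_0$, $e^{-D}K_0$, and $e^{-D/2}K_0$, respectively, with respect to probability measures. Each therefore has Hilbert–Schmidt norm at most $\varepsilon$. The operators $JJ^*$ and $J^*J$ have the same nonzero eigenvalues. Two applications of the Hoffman–Wielandt inequality now prove equation 5.1.

For equation 5.2, we may assume that $\varepsilon\le\alpha_jg_j/8$, since otherwise the bound exceeds one. As $\alpha_l\to0$, we have $g_j\le\alpha_j$. Equation 5.1 gives $|\tilde\alpha_j-\alpha_j|\le g_j/4$.

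Let $f$ be a unit eigenvector of $A$ for $\tilde\alpha_j$. Then
$$\|Jf\|^2\ge\tilde\alpha_j^2-\varepsilon\ge\alpha_j^2/4.$$
The normalized extension $\tilde\phi_j=Jf/\|Jf\|$ thus satisfies
$$\|(T-\tilde\alpha_j)\tilde\phi_j\|=\frac{\|(TJ-JA)f\|}{\|Jf\|}\le\frac{2\varepsilon}{\alpha_j}.$$
On the orthogonal complement of $\phi_j$, the spectrum of $T$ is at distance at least $3g_j/4$ from $\tilde\alpha_j$. This proves equation 5.2. The last assertion of the proposition follows from equation 3.3. ∎
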